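\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sites}{\mathbb{S}}
\newcommand{\HB}{P_{\rm HB}}
\newcommand{\SW}{P_{\rm SW}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Rapid mixing in two dimensions without duality: ferromagnets at almost every field, and the Potts model in a positive field at almost every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider periodic ferromagnetic (monotone) spin systems in two dimensions with finitely many spin values, no hard constraints and exponentially decaying interactions. We prove that, outside a closed Lebesgue null set of values of the external field, the influence of the boundary decays exponentially and the heat-bath dynamics has a spectral gap of optimal order, on all rectangles and for all boundary conditions. The exceptional values are exactly those at which the second difference quotients of the pressure are unbounded, and there they diverge at least logarithmically along a sequence.

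As an application, consider the $q$-state Potts model with a fixed positive external field on any two-dimensional periodic graph, planar or not. For every $q$ and almost every temperature, the spectral gap of the Swendsen-Wang dynamics on boxes with free boundary condition is bounded below by a constant. That of the single-bond heat-bath dynamics is of order $1/m$, where $m$ is the number of edges.
\end{abstract}

\section{Introduction}

A two-dimensional ferromagnet is expected to relax quickly unless it is at a phase transition. For the Potts model on the square lattice this was established by Ullrich \cite{U}. He showed that the Swendsen-Wang and the single-bond dynamics have polynomially equivalent spectral gaps. He then used planar duality to carry rapid mixing from temperatures above the critical point, located in \cite{BDC}, to those below it. Optimal bounds followed in \cite{BS,BCPSV}. For the Ising model both chains are now known to mix rapidly on all graphs, see \cite{GJ,FGZ}, and \cite{FGW,CJMYZ} for external fields.

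These results depend on special features of the model. Self-duality is lost when an external field is switched on, planarity is lost when a second layer or a diagonal interaction is added, and the Ising arguments do not extend to $q\ge3$. The theory for general ferromagnets is conditional. Martinelli and Olivieri \cite{MO} and Martinelli, Olivieri and Schonmann \cite{MOS} derive fast relaxation from exponential decay of the boundary influence. This hypothesis has to be checked separately, by an expansion or by arguments specific to the model, as in \cite{SS}. The classical convexity argument \cite{LM} gives uniqueness of the Gibbs measure for all but countably many fields, but no rate of decay. In particular, it does not exclude a whole interval of fields with slow decay and slow dynamics.

In this article we show that in two dimensions convexity is enough. The exponential decay follows from a mild regularity property of the pressure, which a convex function has almost everywhere. We are not aware of an earlier result of this kind for general ferromagnets.

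We first define the models. The set of \emph{sites} is $\sites=\Z^2\times\{1,\dots,k\}$. The site $(z,i)$ has position $z+u_i\in\R^2$, where $u_1,\dots,u_k\in[0,1)^2$ are fixed and need not be distinct. Distances $|x-y|$ are taken between positions, in the maximum norm. A \emph{rectangle} is the set of all sites with position in a bounded axis-parallel rectangle of $\R^2$.

Configurations are elements $\omega\in\{0,\dots,Q\}^{\sites}$, ordered coordinatewise, and $\tau_z$ denotes the shift by $z\in\Z^2$. A \emph{potential} is a real function $\varphi$ of the configuration such that, for some constants $A_0,a>0$,
\begin{equation}\label{eq:holder}
|\varphi(\omega)-\varphi(\omega')|\;\le\;A_0\,e^{-a\dist(0,D)},
\qquad D=\{x:\omega_x\ne\omega'_x\}.
\end{equation}
If $D$ is finite, we write $H(\omega)-H(\omega')$ for the absolutely convergent sum $\sum_z[\varphi(\tau_z\omega)-\varphi(\tau_z\omega')]$. For $\omega_x<Q$ let $\nabla_xH(\omega)$ be the change of $H$ when $\omega_x$ is raised by one. We call the model a \emph{two-dimensional ferromagnet} if
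\begin{equation}\label{eq:ferro}
\nabla_xH(\omega)\le\nabla_xH(\omega')
\qquad\text{whenever }\omega\le\omega'\text{ and }\omega_x=\omega'_x<Q.
\end{equation}
Examples are the Blume-Capel model, lattice gases with attractive many-body interactions, and models of bounded heights with convex gradient interaction. Arbitrary periodic single-site potentials may be added to each of them.

For finite $\Lambda\subset\sites$ put $M_\Lambda(\omega)=\sum_{x\in\Lambda}\omega_x$. The Gibbs measure with \emph{field} $t\in\R$ and boundary condition $\xi$ is
\[
\mu^\xi_{\Lambda,t}(\omega)\;\propto\;\exp\bigl(H(\omega)-H(\xi)+tM_\Lambda(\omega)\bigr),
\qquad \omega=\xi\text{ on }\Lambda^c.
\]
We write $\mu^-$ for $\xi\equiv0$ and $\mu^+$ for $\xi\equiv Q$, and we omit $t$ when it is fixed. With $B(x,r)=\{y:|y-x|<r\}$, the \emph{boundary influence} is
\[
\theta_t(r)\;:=\;\max_{x\in\sites}\Bigl[\mu^+_{B(x,r),t}(\omega_x)-\mu^-_{B(x,r),t}(\omega_x)\Bigr],
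\qquad \theta_t(0):=Q.
\]
The \emph{pressure} is the convex function
\[
F(t)\;:=\;\lim_{L\to\infty}L^{-2}\log\mu^\xi_{\Lambda,0}\bigl(e^{tM_\Lambda}\bigr),
\]
where $\Lambda$ is a square of side length $L$, see Lemma~\ref{lem:pressure}. One step of the \emph{heat-bath dynamics} $\HB$ resamples the spin at a uniformly chosen site of $\Lambda$ from its conditional law. The spectral gap is denoted by $\lambda(\cdot)$.

Our main result is the following.

\begin{theorem}\label{th:main}
For a two-dimensional ferromagnet and $t_0\in\R$ the following statements are equivalent.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item $F(t_0+w)+F(t_0-w)-2F(t_0)=o\bigl(w^2\log\frac1w\bigr)$ as $w\downarrow0$.
\item $\theta_{t_0}(r)=o\bigl(\frac{\log r}{r}\bigr)$ as $r\to\infty$.
\item There is $C<\infty$ such that $\theta_t(r)\le Ce^{-r/C}$ for all $r$ and all $t$ in a neighborhood of $t_0$.
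\item There is $C<\infty$ such that $\lambda(\HB)^{-1}\le C|\Lambda|$ for all nonempty rectangles $\Lambda$, all boundary conditions and all $t$ in a neighborhood of $t_0$.
\item $F$ has a Lipschitz continuous derivative in a neighborhood of $t_0$.
\end{enumerate}
\end{theorem}

We call $t_0$ \emph{regular} if these statements hold. The order in (d) cannot be improved. By (e) the regular values form an open set. A convex function is twice differentiable almost everywhere, so (a) holds almost everywhere. This proves

\begin{corollary}\label{cor:ae}
For every two-dimensional ferromagnet, statements {\rm(c)} and {\rm(d)} hold for all $t_0$ outside a closed set of Lebesgue measure zero.
\end{corollary}

The exceptional set need not be empty, as the Ising model at low temperature shows. By Theorem~\ref{th:main}, however, every exceptional value is a singularity of the second derivative of the pressure.

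We now turn to cluster dynamics. For a finite graph with $m$ edges and parameters $p\in(0,1)$, real $q\ge1$ and $h>0$, the \emph{random-cluster model with external field} \cite{BBCK} is the measure on edge sets
\begin{equation}\label{eq:rc}
\mu(A)\;\propto\;\Bigl(\frac p{1-p}\Bigr)^{|A|}\prod_{K}\psi(|K|),
\qquad \psi(s):=1+(q-1)e^{-hs},
\end{equation}
where $K$ runs over the clusters of $A$ and $|K|$ is the number of vertices. Its heat-bath dynamics $\HB$ updates a single bond in each step.

For integer $q\ge2$ and $p=1-e^{-\beta}$, the measure \eqref{eq:rc} is coupled to the Potts measure
\[
\pi(\sigma)\;\propto\;\exp\Bigl(\beta\,\#\{\text{monochromatic edges}\}+h\,\#\{v:\sigma_v=1\}\Bigr).
\]
Given $\sigma$, the set $A$ contains each monochromatic edge independently with probability $p$. Given $A$, the clusters are colored independently, and the color $1$ is $e^{h|K|}$ times as likely for $K$ as each other color. The \emph{Swendsen-Wang dynamics} $\SW$ performs these two steps in turn.

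A \emph{two-dimensional periodic graph} $G$ is a locally finite graph on which $\Z^2$ acts freely by automorphisms, with finitely many orbits of vertices. We place the vertices periodically in $\R^2$. Edges may cross, so slabs $\Z^2\times\{1,\dots,k\}$ and lattices with any finite range are included. Let $G_L$ be the graph formed by the $m_L$ edges with midpoint in $[1,L]^2$. For the square lattice this is the usual box of side length $L$.

\begin{theorem}\label{th:potts}
Let $G$ be a two-dimensional periodic graph, $q\ge1$ and $h>0$. There is an open set $\mathcal R\subset(0,1)$, whose complement in $(0,1)$ has measure zero, with the following property. For every $p_0\in\mathcal R$ there is $C<\infty$ such that, for all $p$ in a neighborhood of $p_0$ and all $L$ with $m_L\ge1$, the dynamics on $G_L$ satisfy
\begin{itemize}
\item $\lambda(\HB)^{-1}\le C\,m_L$,
\item $\lambda(\SW)^{-1}\le C$, \ if $q\ge2$ is an integer.
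\end{itemize}
The set $\mathcal R$ consists of those $p_0$ for which the pressure satisfies {\rm(a)} at $t_0=\log\frac{p_0}{1-p_0}$. For $p_0\notin\mathcal R$, neither bound holds uniformly in a neighborhood of $p_0$.
\end{theorem}

An exceptional set is again unavoidable, since for large $q$ and small $h$ the model on $\Z^2$ has a first-order transition \cite{BBL}. The second bound is deduced from the first by the following comparison. It shows that, in a positive field and for bounded degree, one Swendsen-Wang step is worth $m$ single-bond steps. In zero field the general lower bound of \cite{U3} has no such factor $m$.

\begin{theorem}\label{th:compare}
On every graph with $m\ge1$ edges and maximum degree $\Delta$, for integer $q\ge2$, $h>0$ and all $p\in(0,1)$,
\[
\lambda(\SW)^{-1}\;\le\;1+\frac{3\Delta q^5}{h\,m\,\lambda(\HB)}.
\]
\end{theorem}

The proof of Theorem~\ref{th:main} has two main steps. An entropy inequality shows that a change of the field of order $1/n$ outweighs the boundary condition of a box of side length $n$. This gives (b). In two dimensions, (b) means that a circuit carries only $o(\log n)$ disagreements between two coupled configurations, and so few disagreements die out.

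The first step is related to the comparison of surface and volume terms in the work of Aizenman and Wehr \cite{AW}, and of Aizenman, Harel and Peled \cite{AHP} on the random-field Ising model (see also \cite{DX}). There the bulk perturbation is supplied by the disorder. Here there is no disorder, and the pressure controls the response instead. The second step is a disagreement argument in the spirit of \cite{BM,MOS}. The passage from a finite-size condition to a spectral gap is standard \cite{MO,DSVW}. We include it because the interaction has infinite range.

Section~\ref{sec:gap} collects the facts on spectral gaps and monotonicity that we use. Section~\ref{sec:local} treats the dependence on the boundary condition and the pressure. Theorem~\ref{th:main} is proven in Section~\ref{sec:main}, and Theorems~\ref{th:potts} and~\ref{th:compare} in Section~\ref{sec:potts}.

\section{Spectral gap and monotonicity}\label{sec:gap}

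All chains in this article are reversible and have nonnegative spectrum, so $\lambda$ is one minus the second largest eigenvalue. Let $\Var_Uf$ be the conditional variance of $f$ given the spins outside $U$. For the heat-bath dynamics of a measure $\mu$ on $\Lambda$,
\begin{equation}\label{eq:gap}
\lambda(\HB)\;=\;\min_{f}\frac{\sum_{x\in\Lambda}\mu(\Var_xf)}{|\Lambda|\,\Var_\mu f},
\end{equation}
where the minimum is over nonconstant $f$. The choice $f=\omega_x$ shows that $\lambda(\HB)\le1/|\Lambda|$. The mixing time of a reversible chain is $O(\lambda^{-1}\log(e/\mu_{\min}))$, where $\mu_{\min}$ is the smallest stationary probability \cite[Chapter~12]{LPW}. Thus Theorem~\ref{th:potts} gives mixing times $O(m_L^2)$ and $O(m_L)$, respectively.

We use the following standard properties of a ferromagnet. The first follows from the definition. The other two are the theorems of Holley and of Fortuin, Kasteleyn and Ginibre \cite[Section~4]{GHM}, which apply because of \eqref{eq:ferro}.
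\begin{itemize}
\item For $U\subset\Lambda$, conditioning $\mu^\xi_\Lambda$ on the spins $\omega$ outside $U$ gives $\mu^\omega_U$.
\item The measure $\mu^\xi_\Lambda$ is stochastically increasing in $\xi$ and in the field, also if the field depends on the site.
\item Increasing functions have nonnegative covariance under $\mu^\xi_\Lambda$.
\end{itemize}
Consequently $\mu^+_\Lambda$ decreases and $\mu^-_\Lambda$ increases with $\Lambda$, and the function $\theta$ is nonincreasing. Moreover, for $x\in\Lambda$ and any $\xi,\xi'$,
\begin{equation}\label{eq:theta}
\bigl|\mu^\xi_\Lambda(\omega_x)-\mu^{\xi'}_\Lambda(\omega_x)\bigr|\;\le\;\theta\bigl(\dist(x,\Lambda^c)\bigr).
\end{equation}

If $\nu$ stochastically dominates $\nu'$ on a finite partially ordered set, then there is a coupling that is both \emph{ordered} and \emph{maximal}. This means that the first component is above the second, and that they differ with probability $\|\nu-\nu'\|_{\rm TV}$. To see this, put $\nu\wedge\nu'$ on the diagonal and apply Strassen's theorem to the two remainders, which are still stochastically ordered.

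\section{Locality and the pressure}\label{sec:local}

The letter $C$ denotes constants that may change from line to line. In this section and in Lemmas~\ref{lem:entropy} and~\ref{lem:kill} they depend only on the ferromagnet, and not on $t$. We fix $\gamma:=a/8$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\item We have $|\nabla_xH|\le C$. If $\omega_x=\omega'_x<Q$ and $\omega,\omega'$ differ only on $D$, then
\[
|\nabla_xH(\omega)-\nabla_xH(\omega')|\le Ce^{-2\gamma\dist(x,D)}.
\]
\item If $U$ is finite and $\xi,\xi'$ differ only on $D\subset U^c$, then, as measures on the spins in $U$,
\[
\Bigl|\log\frac{\mu^\xi_U}{\mu^{\xi'}_U}\Bigr|\;\le\;C\sum_{y\in D}e^{-\gamma\dist(y,U)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:holder}, the term of $\nabla_xH$ with index $z$ is at most $A_0e^{-a|x-z|}$ in absolute value. This gives the first claim.

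The corresponding term of $\nabla_xH(\omega)-\nabla_xH(\omega')$ is at most $2A_0e^{-as}$, where $s=\max\{|x-z|,\dist(z,D)\}$. Since $s\ge|x-z|/2+\dist(x,D)/4$, summation over $z$ proves (i).

By (i), the oscillation of the logarithm in (ii) is at most
\[
CQ\sum_{x\in U}\sum_{y\in D}e^{-2\gamma|x-y|}\;\le\;C'\sum_{y\in D}e^{-\gamma\dist(y,U)}.
\]
As both measures have mass one, the logarithm takes a nonnegative and a nonpositive value. This proves (ii).
\end{proof}

A \emph{cell} is a set $\{z\}\times\{1,\dots,k\}$. Let $\Lambda_n$ be the set of sites with position in $[-n,n)^2$. It is the union of $(2n)^2$ cells.

\begin{lemma}\label{lem:pressure}
The limit that defines $F$ exists and does not depend on the squares or the boundary conditions. For every finite $\Lambda\supset\Lambda_n$ and $w>0$,
\begin{align*}
\log\mu^-_{\Lambda,t}\bigl(e^{wM_{\Lambda_n}}\bigr)&\le(2n)^2\bigl(F(t+w)-F(t)\bigr),\\
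\log\mu^+_{\Lambda,t}\bigl(e^{-wM_{\Lambda_n}}\bigr)&\le(2n)^2\bigl(F(t-w)-F(t)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $\varrho^\pm(s)$ be the monotone limit, as $\Lambda\uparrow\sites$, of the $\mu^\pm_{\Lambda,s}$-expectation of the sum of the spins in one cell. In a square $\Lambda$ of side length $L$, all but $O(rL)$ cells have distance at least $r$ from the boundary. Hence $L^{-2}\mu^\pm_{\Lambda,s}(M_\Lambda)\to\varrho^\pm(s)$.

Since $\mu^\pm_{\Lambda,s}(M_\Lambda)$ is the derivative of $\log\mu^\pm_{\Lambda,0}(e^{sM_\Lambda})$, the limit exists for the two extreme boundary conditions and equals $\int_0^t\varrho^\pm(s)\,ds$. By Lemma~\ref{lem:local}(ii), a change of the boundary condition changes the logarithm by $O(L)$. So all these limits agree, and
\[
F(t)=\int_0^t\varrho^-(s)\,ds=\int_0^t\varrho^+(s)\,ds.
\]

For $s>0$, the derivative of $\log\mu^-_{\Lambda,t}(e^{sM_{\Lambda_n}})$ is the mean of $M_{\Lambda_n}$ when the field is $t+s$ in $\Lambda_n$ and $t$ elsewhere. By monotonicity this is at most $\mu^-_{\Lambda,t+s}(M_{\Lambda_n})\le(2n)^2\varrho^-(t+s)$. Integration over $s\in(0,w)$ gives the first inequality. The second follows in the same way, with all orders reversed.
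\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

The first subsection contains the two estimates on which the proof rests. In the second we combine them.

\subsection{Technical lemmas}

Write $\delta(w):=F(t+w)+F(t-w)-2F(t)\ge0$.

\begin{lemma}\label{lem:entropy}
For all integers $n\ge1$ and all $w>0$,
\[
\theta(4n)\;\le\;C\,\frac{\theta(n)}{nw}+\frac{\delta(w)}{w}.
\]
\end{lemma}

\begin{proof}
Let $\nu^\pm$ be the marginal of $\mu^\pm_{\Lambda_{2n}}$ on $\Lambda_n$, and put $M=M_{\Lambda_n}$. For $x\in\Lambda_n$ we have $B(x,n)\subset\Lambda_{2n}\subset B(x,4n)$. Every cell contains a site at which the maximum defining $\theta(4n)$ is attained. Therefore
\begin{equation}\label{eq:twosided}
\nu^+(\omega_x)-\nu^-(\omega_x)\le\theta(n),
\qquad
\nu^+(M)-\nu^-(M)\ge(2n)^2\theta(4n).
\end{equation}

Let $g=\log(\nu^+/\nu^-)$. Raising the spin at $x$ in a configuration $\zeta$ on $\Lambda_n$ multiplies $\nu^\pm(\zeta)$ by the conditional expectation of $e^{t+\nabla_xH}$ under $\mu^\pm_{\Lambda_{2n}}$, given $\zeta$. All configurations in these two conditional expectations agree on $\Lambda_n$. By Lemma~\ref{lem:local}(i), raising the spin at $x$ therefore changes $g$ by at most $Ce^{-2\gamma\dist(x,\Lambda_n^c)}$.

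Using an ordered coupling of $\nu^+$ and $\nu^-$ and the first part of \eqref{eq:twosided}, we obtain for the relative entropies
\begin{equation}\label{eq:KL}
\begin{split}
\KL(\nu^+\|\nu^-)+\KL(\nu^-\|\nu^+)&=\nu^+(g)-\nu^-(g)\\
&\le C\theta(n)\sum_{x\in\Lambda_n}e^{-2\gamma\dist(x,\Lambda_n^c)}\le Cn\,\theta(n).
\end{split}
\end{equation}

The entropy inequality $\nu(f)\le\KL(\nu\|\nu')+\log\nu'(e^f)$ gives
\begin{align*}
w\,\nu^+(M)&\le\KL(\nu^+\|\nu^-)+\log\nu^-(e^{wM}),\\
-w\,\nu^-(M)&\le\KL(\nu^-\|\nu^+)+\log\nu^+(e^{-wM}).
\end{align*}
We add these lines and apply \eqref{eq:twosided}, \eqref{eq:KL} and Lemma~\ref{lem:pressure}. The result is
\[
w(2n)^2\theta(4n)\;\le\;Cn\,\theta(n)+(2n)^2\delta(w).\qedhere
\]
\end{proof}

The next lemma says that disagreements die out if, on average, each layer contains few of them.

\begin{lemma}\label{lem:kill}
Let $\Lambda$ be finite and let $\rho:\sites\to\R$ satisfy $|\rho(x)-\rho(y)|\le|x-y|$. Let $\xi\ge\xi'$ be boundary conditions that agree at all $y\notin\Lambda$ with $\rho(y)>0$. For $y\in\sites$ put $d(y)=\mu^\xi_\Lambda(\omega_y)-\mu^{\xi'}_\Lambda(\omega_y)$. Then there is an ordered coupling $(\omega,\omega')$ of $\mu^\xi_\Lambda$ and $\mu^{\xi'}_\Lambda$ such that, for all integers $b\ge1$ and all real $K\ge1$,
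\[
\Pr\bigl(\omega_y\ne\omega'_y\text{ for some $y$ with }\rho(y)>b\bigr)\;\le\;\frac Cb\Bigl(e^{CK}+\frac SK\Bigr),
\]
where
\[
S:=\sum_{y:\,\rho(y)\le b}d(y)\,e^{\gamma\min\{\rho(y),0\}}.
\]
\end{lemma}

\begin{proof}
Layer $0$ is $\{x\in\Lambda:\rho(x)\le0\}$, and layer $j\ge1$ is $\{x\in\Lambda:j-1<\rho(x)\le j\}$. We sample the layers in turn. As long as the revealed spins are ordered, the two conditional laws of the next layer are stochastically ordered. We use an ordered maximal coupling of these laws.

Let $\mathcal F_j$ be generated by the layers up to $j$, and put
\[
Y_j:=\sum_{y:\,\rho(y)\le j}(\omega_y-\omega'_y)\,e^{-\gamma(j-\rho(y))}.
\]
This sum includes the sites outside $\Lambda$. Summing a geometric series, we get
\begin{equation}\label{eq:sumY}
\sum_{j=0}^{b-1}\E Y_j\;\le\;CS.
\end{equation}

A site $y$ with $\rho(y)\le j$ has distance at least $j-\rho(y)$ from the unrevealed sites. By Lemma~\ref{lem:local}(ii), given $\mathcal F_j$ the two configurations thus agree on layer $j+1$ with probability at least $e^{-C_1Y_j}$. If they do, then $Y_{j+1}=e^{-\gamma}Y_j$.

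Let $j'$ be the first layer after $j$ that contains a disagreement, with $j'=\infty$ if there is none. Iterating the last observation gives, for $r\ge0$,
\begin{equation}\label{eq:hazard}
\Pr(j'=\infty\mid\mathcal F_j)\ge e^{-C_2Y_j},
\qquad
\Pr(j'=j+1+r\mid\mathcal F_j)\le C_1Y_je^{-\gamma r}.
\end{equation}

Let $J$ be the last layer that contains a disagreement, with $J=0$ if there is none. We claim that
\begin{equation}\label{eq:count}
\E\,\#\{0\le j<J:\ Y_j\le K\}\;\le\;CKe^{C_2K}.
\end{equation}
Let $j_1$ be the first $j\ge0$ with $Y_j\le K$, and let $j_{i+1}$ be the first $j\ge j_i'$ with $Y_j\le K$. These are stopping times. Every index counted in \eqref{eq:count} lies in an interval $[j_i,j_i')$ with $j_i'<\infty$. On the event $\{j_i<\infty\}$, \eqref{eq:hazard} gives
\[
\E\bigl[(j_i'-j_i)\mathbf 1(j_i'<\infty)\mid\mathcal F_{j_i}\bigr]\le CK,
\qquad
\Pr(j_{i+1}<\infty\mid\mathcal F_{j_i})\le1-e^{-C_2K}.
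\]
Summation over $i$ proves \eqref{eq:count}.

If $J>b$, then each of $j=0,\dots,b-1$ is either counted in \eqref{eq:count} or satisfies $Y_j>K$. Hence, by \eqref{eq:sumY},
\[
b\,\Pr(J>b)\;\le\;CKe^{C_2K}+CS/K.\qedhere
\]
\end{proof}

\subsection{Proof}

We show (a)$\Rightarrow$(b), then (b)$\Rightarrow$(c) and (d), and finally (d)$\Rightarrow$(e). The implications (c)$\Rightarrow$(b) and (e)$\Rightarrow$(a) are obvious. Up to the end of Lemma~\ref{lem:Gamma} the field is $t_0$, and constants may depend on $t_0$.

\begin{proof}[Proof of {\rm(a)}$\Rightarrow$\rm(b)]
Let $\kappa=8C$, with $C$ from Lemma~\ref{lem:entropy}, and choose $w=\kappa/n$. Then
\[
4n\,\theta(4n)\;\le\;\tfrac12\,n\,\theta(n)+\tfrac4\kappa\,n^2\delta(\kappa/n).
\]
By (a), the last term is $o(\log n)$. So $u_j=4^j\theta(4^j)$ satisfies $u_{j+1}\le u_j/2+o(j)$, and hence $u_j=o(j)$. Since $\theta$ is nonincreasing, (b) follows.
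\end{proof}

\begin{lemma}\label{lem:summable}
If {\rm(b)} holds, then $\theta(r)=O(r^{-2})$.
\end{lemma}

\begin{proof}
Fix a site $x$. We apply Lemma~\ref{lem:kill} to $\Lambda=B(x,4n)$ with the two extreme boundary conditions, $\rho(y)=3n-|y-x|$ and $b=n$. By \eqref{eq:theta}, $d(y)\le\theta(n/2)$ for $|y-x|\le7n/2$. Therefore
\[
S\;\le\;Cn^2\theta(n/2)+Cne^{-\gamma n/2}\;=\;o(n\log n).
\]
Let $K$ be a small constant times $\log n$, so that $e^{CK}\le\sqrt n$. We find that $\omega$ and $\omega'$ agree on $B(x,2n)$, except with a probability $\alpha_n$ that tends to zero uniformly in $x$.

Let $g(\omega)$ be the mean of the spin at $x$ under $\mu^\omega_{B(x,n)}$. The oscillation of $g$ is at most $\theta(n)$. If $\omega=\omega'$ on $B(x,2n)$, then $|g(\omega)-g(\omega')|\le Cne^{-\gamma n}$ by Lemma~\ref{lem:local}(ii). Since $d(x)=\E[g(\omega)-g(\omega')]$, we obtain
\[
\theta(4n)\;\le\;\alpha_n\theta(n)+Cne^{-\gamma n}.
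\]
For large $n$ we have $\alpha_n\le1/64$, and the claim follows by iteration.
\end{proof}

We also need to control influences that travel along the boundary. Let
\[
\Gamma_\ell(t)\;:=\;\sup\,\Cov_{\mu^\xi_{B,t}}(\omega_x,M_B),
\]
where the supremum is over all rectangles $B$ with side lengths at most $\ell$, all $x\in B$ and all $\xi$.

\begin{lemma}\label{lem:Gamma}
If {\rm(b)} holds, then $\Gamma_\ell(t_0)=o(\ell)$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Fix $B$, $x$ and $\xi$, and let $\partial$ be the boundary of the rectangle in $\R^2$ that defines $B$. On $\Lambda=B\setminus\{x\}$ consider the two boundary conditions that equal $\xi$ outside $B$ and take the values $Q$ and $0$ at $x$. Define $d$ as in Lemma~\ref{lem:kill}. The conditional mean of $M_B$ given $\omega_x$ is increasing in $\omega_x$, so
\[
\Cov(\omega_x,M_B)\;\le\;Q\sum_{y\in B}d(y).
\]

We apply Lemma~\ref{lem:kill} with $\rho(y)=|y-x|$ and $b=\lceil\ell^{1/3}\rceil$. By \eqref{eq:theta}, for $y\in B$,
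\[
d(y)\le\theta(|y-x|)+\theta(\dist(y,\partial)).
\]
Among the sites within distance $b$ of $x$, there are $O(b)$ for which $|y-x|$ or $\dist(y,\partial)$ lies in a given unit interval. Since $\sum_r\theta(r)<\infty$ by Lemma~\ref{lem:summable}, we get $S\le Cb$. With $K$ a small constant times $\log b$, it follows that $\omega$ and $\omega'$ agree at all sites with $|y-x|>b$, except with probability $o(1)$. This bound is uniform in $B$, $x$ and $\xi$.

Let $U=\{y\in B:|y-x|>2b\}$ and $g(\omega)=\mu^\omega_U(M_U)$. By \eqref{eq:theta} and the summability of $\theta$, the oscillation of $g$ is at most
\[
\sum_{y\in U}\Bigl[\theta(\dist(y,\partial))+\theta(|y-x|-2b)\Bigr]\;\le\;C\ell.
\]
If $\omega$ and $\omega'$ differ only within distance $b$ of $x$, then Lemma~\ref{lem:local}(ii) gives $|g(\omega)-g(\omega')|\le C\ell^2b^2e^{-\gamma b}=o(1)$. Hence
\[
\sum_{y\in B}d(y)\;\le\;Cb^2+\E[g(\omega)-g(\omega')]\;\le\;Cb^2+o(1)\,C\ell+o(1)\;=\;o(\ell).\qedhere
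\]
\end{proof}

\begin{proof}[Proof of {\rm(b)}$\Rightarrow${\rm(c)} and \rm(d)]
Let $B$ be a rectangle with side lengths at most $\ell$. Let $y\notin B$, and let $\xi^y$ be obtained from $\xi$ by raising the spin at $y$ by one. The density of $\mu^{\xi^y}_B$ with respect to $\mu^\xi_B$ is $f=e^{\nabla_yH}/\mu^\xi_B(e^{\nabla_yH})$. By Lemma~\ref{lem:local}(i), the function $C\sum_{x\in B}e^{-2\gamma|x-y|}\omega_x-f$ is increasing, so its covariance with $M_B$ is nonnegative. Thus
\begin{equation}\label{eq:influence}
\mu^{\xi^y}_B(M_B)-\mu^\xi_B(M_B)\;=\;\Cov(f,M_B)\;\le\;C_0\,\Gamma_\ell(t)\,e^{-\gamma\dist(y,B)},
\end{equation}
where $C_0$ depends neither on $\ell$ nor on $t$.

For integer $\ell$ and $z\in\Z^2$ let $T_z=z+[0,\ell)^2\subset\R^2$. Every site lies in exactly $\ell^2$ of these squares, and
\[
\sum_{z:\,y\notin T_z}e^{-\gamma\dist(y,T_z)/2}\;\le\;C_3\,\ell
\]
for every site $y$, with $C_3$ independent of $\ell$. By Lemma~\ref{lem:Gamma} we can fix $\ell$ with $C_0C_3\Gamma_\ell(t_0)\le\ell/4$. For fixed $\ell$ the function $\Gamma_\ell$ is Lipschitz continuous, since the $t$-derivatives of the covariances are third cumulants of uniformly bounded variables. So, for all $t$ in a bounded neighborhood of $t_0$ and all sites $y$,
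\begin{equation}\label{eq:finite}
C_0\,\Gamma_\ell(t)\sum_{z:\,y\notin T_z}e^{-\gamma\dist(y,T_z)/2}\;\le\;\frac{\ell^2}2.
\end{equation}
From now on $t$ lies in this neighborhood, and constants may depend on $\ell$.

\smallskip
\emph{The spectral gap.} Let $\Lambda$ be a rectangle and $\mu=\mu^\xi_\Lambda$. The blocks $B_z=\{x\in\Lambda:x\in T_z\}$ are rectangles. Let $N$ be the number of $z$ with $B_z\ne\emptyset$, and consider the chain that resamples $B_z$ for a uniformly chosen such $z$.

Start two copies from configurations that differ by one at a single site $y$. Choose the same block in both, and use an ordered coupling. If $y\in B_z$, the copies can be made to agree. Otherwise their expected $\ell^1$-distance grows by at most the right-hand side of \eqref{eq:influence}. By \eqref{eq:finite}, the expected distance after one step is at most $1-\ell^2/(2N)$.

Hence the chain contracts Lipschitz constants by this factor, and the eigenvalue of each nonconstant eigenfunction is at most $1-\ell^2/(2N)$. That is, for all $f$,
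\[
\frac{\ell^2}2\,\Var_\mu f\;\le\;\sum_z\mu(\Var_{B_z}f).
\]
By Lemma~\ref{lem:local}(i), each conditional measure on a block is within a constant factor of the uniform measure. The Efron-Stein inequality for the uniform measure therefore gives $\mu(\Var_{B_z}f)\le C\sum_{x\in B_z}\mu(\Var_xf)$. In view of \eqref{eq:gap}, this proves (d).

\smallskip
\emph{The boundary influence.} Let $\Lambda=B(x_0,r)$ and $d(y)=\mu^+_\Lambda(\omega_y)-\mu^-_\Lambda(\omega_y)$, so that $d=Q$ outside $\Lambda$. Suppose that all sites of $T_z$ belong to $\Lambda$. Take an ordered coupling of $\mu^+_\Lambda$ and $\mu^-_\Lambda$, condition on the spins outside $T_z$, and raise these spins one at a time. By \eqref{eq:influence},
\[
\sum_{x\in T_z}d(x)\;\le\;C_0\,\Gamma_\ell(t)\sum_{y\notin T_z}e^{-\gamma\dist(y,T_z)}d(y).
\]
For all other $z$ we have $|z-x_0|\ge r-\ell$, and we bound the left-hand side by $Qk\ell^2$.

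Put $\varepsilon=\min\{\gamma/2,1/(4\ell)\}$, $W(y)=e^{-\varepsilon|y-x_0|}$ and $X=\sum_yW(y)d(y)<\infty$. Then $W(z)\ge e^{-1/4}W(x)$ for $x\in T_z$, and $W(z)\le e^{1/4}e^{\gamma\dist(y,T_z)/2}W(y)$ for every $y$. We multiply the bounds above by $W(z)$ and sum over $z$. With \eqref{eq:finite} this gives
\[
e^{-1/4}\ell^2X\;\le\;\tfrac12e^{1/4}\ell^2X+Ce^{-\varepsilon r/2}.
\]
Since $e^{1/2}<2$, we conclude that $d(x_0)\le X\le Ce^{-\varepsilon r/2}$. This is (c).
\end{proof}

\begin{proof}[Proof of {\rm(d)}$\Rightarrow$\rm(e)]
Taking $f=M_\Lambda$ in \eqref{eq:gap} gives $\Var M_\Lambda\le CQ^2|\Lambda|$ for all $t$ in a neighborhood of $t_0$. This variance is the second derivative of $\log\mu^\xi_{\Lambda,0}(e^{tM_\Lambda})$. In this neighborhood, $F$ is therefore a limit of convex functions with uniformly bounded second derivatives, which implies (e).
\end{proof}

Note that the last argument uses the spectral gap only along one sequence of squares, with one boundary condition for each.

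\section{Proof of Theorems~\ref{th:potts} and~\ref{th:compare}}\label{sec:potts}

We first compare the two dynamics on an arbitrary graph. Then we check that the random-cluster model with a positive field is a ferromagnet in the sense of the introduction.

\subsection{Comparison of the algorithms}

As in \cite{U,U3}, we work with the joint law of $(\sigma,A)$. The Swendsen-Wang operator on spins is $g\mapsto\E[\E[g|A]\,|\,\sigma]$, and the one on edge sets is $f\mapsto\E[\E[f|\sigma]\,|\,A]$. They are the two products of an operator with its adjoint, so they have the same spectral gap.

\begin{proof}[Proof of Theorem~\ref{th:compare}]
Let $\lambda=\lambda(\SW)$, and let $g(\sigma)$ be an eigenfunction with eigenvalue $1-\lambda$, mean zero and variance one. Put $f(A)=\E[g|A]$. Then $\Var f=1-\lambda$ and $\E\Var(g|A)=\lambda$. By \eqref{eq:gap},
\begin{equation}\label{eq:start}
m\,\lambda(\HB)\,(1-\lambda)\;\le\;\sum_e\mu(\Var_ef)\;\le\;\E\sum_{e\notin A}\bigl(f(A\cup e)-f(A)\bigr)^2.
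\end{equation}

Fix $A$. All probabilities in the next two paragraphs are conditional on $A$, so the colors $\sigma_K$ of the clusters are independent. Let $g=\sum_Ig_I$ be the orthogonal (Hoeffding) decomposition of $g$ over sets $I$ of clusters. An edge within a cluster contributes nothing to \eqref{eq:start}. For an edge $e$ between different clusters $K$ and $K'$, let $\chi=\mathbf 1(\sigma_K=\sigma_{K'})$. Then
\[
f(A\cup e)-f(A)\;=\;\frac{\Cov(g,\chi)}{\E\chi},
\qquad \E\chi\ge\Pr(\sigma_K=\sigma_{K'}=1)\ge q^{-2}.
\]
The nonconstant components of $\chi$ are $\chi_K$, $\chi_{K'}$ and $\chi_{KK'}$. They satisfy
\[
\|\chi_K\|^2+\|\chi_{KK'}\|^2\;=\;\E\Var(\chi\,|\,\sigma_{K'})\;\le\;\Pr(\sigma_K\ne1)\;=:\;\varepsilon_K\;\le\;qe^{-h|K|},
\]
and likewise with $K$ and $K'$ exchanged. Hence
\[
\Cov(g,\chi)^2\;\le\;3\bigl(\varepsilon_K\|g_K\|^2+\varepsilon_{K'}\|g_{K'}\|^2+\varepsilon_K\|g_{KK'}\|^2\bigr).
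\]

At most $\Delta|K|$ edges meet $K$, and $\Delta|K|\varepsilon_K\le\Delta q/h$. Summation over $e$ therefore gives
\[
\sum_{e\notin A}\bigl(f(A\cup e)-f(A)\bigr)^2\;\le\;\frac{3\Delta q^5}{h}\,\Var(g|A).
\]
Taking expectations and using \eqref{eq:start}, we obtain $m\,\lambda(\HB)(1-\lambda)\le3\Delta q^5\lambda/h$. This is the claim.
\end{proof}

\subsection{Application to periodic graphs}

\begin{proof}[Proof of Theorem~\ref{th:potts}]
Let the sites be the edges of $G$, placed at their midpoints, and let $Q=1$ and $t=\log\frac p{1-p}$. Let $V_0$ contain one vertex of each orbit, and let $K_v$ be the cluster of $v$ in the configuration $\omega$. We define
\[
\varphi(\omega)\;:=\;\sum_{v\in V_0}\frac{\log\psi(|K_v|)}{|K_v|},
\]
where infinite clusters contribute zero.

The edges of $G$ have bounded length. If two configurations agree within distance $r$ of the origin, then for each $v\in V_0$ either the two clusters of $v$ coincide, or both have at least $r/C-C$ vertices. Since $0\le\log\psi(s)\le(q-1)e^{-hs}$ and $h>0$, condition \eqref{eq:holder} holds.

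If the endpoints of a closed edge $e$ are connected, then $\nabla_eH=0$. If they lie in different clusters of sizes $s$ and $s'$, then
\[
\nabla_eH\;=\;\log\psi(s+s')-\log\psi(s)-\log\psi(s'),
\]
with $\psi(\infty)=1$. For $q\ge1$ the function $\log\psi$ is nonnegative, nonincreasing and convex. So this expression is at most zero, and it is nondecreasing in $s$ and $s'$. This proves \eqref{eq:ferro}.

The measure \eqref{eq:rc} on $G_L$ is $\mu^-_{\Lambda,t}$, where $\Lambda$ is the rectangle given by $[1,L]^2$. Let $\mathcal R$ be the set of $p$ for which $t$ is regular. By Theorem~\ref{th:main} and Corollary~\ref{cor:ae}, $\mathcal R$ is open and of full measure, and the bound for $\HB$ holds. Since $G$ has bounded degree, the bound for $\SW$ follows from Theorem~\ref{th:compare}.

Conversely, suppose that one of the two bounds holds uniformly in a neighborhood of $p_0$. Then $\Var|A|\le Cm_L$ in this neighborhood. For $\HB$ this follows from \eqref{eq:gap}. For $\SW$ it is the observation of Li and Sokal \cite{LS} that
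\[
\lambda(\SW)\Var|A|\;\le\;\E\Var\bigl(|A|\,\big|\,\sigma\bigr)\;\le\;m_L/4.
\]
As in the proof of (d)$\Rightarrow$(e), we conclude that $p_0\in\mathcal R$.
\end{proof}

\section{Conclusion}

For the ferromagnets considered here, fast relaxation in two dimensions is decided by the pressure alone. In particular, exponential decay and the optimal spectral gap cannot fail on a whole interval of fields. The proof needs no planarity, no symmetry other than periodicity, and no knowledge of the phase diagram.

Three restrictions remain. First, we do not locate the exceptional values, and we do not know whether they always form a countable set. Second, the random-cluster model in zero field does not satisfy \eqref{eq:holder}. It is not covered, so Theorem~\ref{th:potts} does not contain the results of \cite{U} for the square lattice.

Third, the dimension is used in an essential way. The proof of Lemma~\ref{lem:entropy} carries over to $\Z^d$ and yields a boundary influence of order at most $1/r$ at almost every field. The use of Lemma~\ref{lem:kill}, however, requires order roughly $r^{-(d-1)}$, and these rates agree only for $d=2$. Whether Corollary~\ref{cor:ae} holds in higher dimensions is the main question left open.

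\end{document}
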